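# A Short Analysis of the Accelerated Primal-Dual Algorithm for General Convex-Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Hamedani and Aybat for their accelerated primal-dual algorithm, with and without backtracking. The setting is theirs: $\mathcal L(x,y)=f(x)+\Phi(x,y)-h(y)$ with a coupling term that need not be bilinear, Bregman distances, and possibly unbounded domains. The step-size ranges and constants are also theirs. The main observation is that, once $\Phi$ is linearized in $x$, the slack in the one-step inequality is a convex function of the comparison point, and the new iterate minimizes it. The inequality therefore needs checking at one point only, where it follows from the backtracking test. It yields the $\mathcal O(1/K)$ and $\mathcal O(1/K^2)$ ergodic rates and the convergence of the iterates. In the strongly convex case, it also shows that the whole dual sequence converges and that $\|x_K-x^*\|=o(1/K)$.

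## 1. Introduction

We consider the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)\triangleq f(x)+\Phi(x,y)-h(y)\tag{1.1}$$

on finite-dimensional normed spaces, with $f,h$ convex and $\Phi$ convex-concave. A typical instance is the Lagrangian of a convex program with nonlinear conic constraints.

Hamedani and Aybat [5] extended the method of Chambolle and Pock [3] to (1.1). Their Main Result I gives rates and iterate convergence for the resulting accelerated primal-dual algorithm (APD). Their Main Result II does the same for a backtracking version (APDB). We prove both by one argument.

**Related Work.** The proof in [5] passes through a generic algorithm with three auxiliary parameter sequences and two systems of step-size conditions. It uses two intermediate theorems and six lemmas. The one-step bound comes from adding and rearranging proximal inequalities. The iterates are then treated by a further argument, based on the Robbins–Siegmund lemma and the closedness of subdifferentials.

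Boţ, Csetnek and Sedlmayer [2] follow a similar route for a related Hilbert space method with an exact primal proximal step. Aybat and Wang [1] study restarts of APDB and refer to [5] for the basic estimate. For the variant that updates $x$ first, they add two-sided step-size bounds and a bound on the total backtracking cost [1, Lemma 3.3].

Short analyses exist in neighbouring settings. Lu and Yang [7] obtain the $\mathcal O(1/K)$ rate in a few lines for bilinear coupling and a fixed quadratic metric. Malitsky and Tam [8] and Jiang and Mokhtari [6] analyze simultaneous updates with an extrapolated Lipschitz operator. These analyses do not cover the alternating updates of APD with nonlinear coupling, or its $\mathcal O(1/K^2)$ regime.

**Contribution.** The proof below makes three simplifications.

1. The one-step inequality is reduced by convexity to its value at the new iterate. No proximal inequalities are combined, and no auxiliary parameter sequences are chosen.
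2. The same inequality identifies the limit of the iterates. We do not pass to the limit in optimality conditions.
3. The step-size update preserves one scalar, which only backtracking can change. This makes APD a run of APDB in which the test never fails. It also gives the growth of the step-sizes without induction.

The argument proves slightly more than [5] when $f$ is strongly convex; see Remark 2.3.

Several ingredients are borrowed. Our potential is the function $Q_k$ of [5], rescaled and with its two memory terms merged. Reading the momentum as a correction of the previous gradient error follows [6, 9]. The convexity step is the mechanism behind the three-point inequality [4], applied here once to the entire estimate. Passing from a subsequence to the full sequence is the usual Fejér argument.

**Organization of the Paper.** Section 2 states the algorithms and the theorems. Section 3 contains the complete proof, and Section 4 concludes.

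## 2. The Accelerated Primal-Dual (APD) Algorithm

We write $\|\cdot\|$ for the norm of either space and $\|\cdot\|_*$ for its dual. Points are denoted by $z=(x,y)$, and $Z\triangleq\operatorname{dom}f\times\operatorname{dom}h$.

**Definition 1.** Let $\varphi_{\mathcal X}$ be closed, 1-strongly convex, and finite and differentiable on an open set containing $\operatorname{dom}f$. Put

$$D_{\mathcal X}(x,\bar x)\triangleq\varphi_{\mathcal X}(x)-\varphi_{\mathcal X}(\bar x)-\langle\nabla\varphi_{\mathcal X}(\bar x),x-\bar x\rangle .$$

Define $D_{\mathcal Y}$ in the same way, with $h$ in place of $f$.

Both distances satisfy $D(u,v)\ge\frac12\|u-v\|^2$. They are continuous on $(\operatorname{dom}f)^2$ and $(\operatorname{dom}h)^2$, respectively, because the gradient of a convex function is continuous on the set where it exists [10, Theorem 25.5].

**Assumption 1.** The functions $f,h$ are proper, closed and convex, and $f$ has convexity modulus $\mu\ge0$. If $\mu>0$, then $\mathcal X$ is Euclidean and $D_{\mathcal X}(x,\bar x)=\frac12\|x-\bar x\|^2$. The function $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous. There are $L_{xx},L_{yy}\ge0$ and $L_{yx}>0$ such that, for all $(x,y),(\bar x,\bar y)\in Z$:

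**(i)** $\Phi(\cdot,y)$ is convex and differentiable, and $\|\nabla_x\Phi(x,y)-\nabla_x\Phi(\bar x,y)\|_*\le L_{xx}\|x-\bar x\|$;

**(ii)** $\Phi(x,\cdot)$ is concave and differentiable, and $\|\nabla_y\Phi(x,y)-\nabla_y\Phi(\bar x,\bar y)\|_*\le L_{yx}\|x-\bar x\|+L_{yy}\|y-\bar y\|$.

As in [5], we treat two regimes. In **Part I**, $\mu=0$. In **Part II**, $\mu>0$ and $L_{yy}=0$. Fix $\delta\ge0$, $c_\alpha>0$ and $c_\beta$, put $c\triangleq c_\alpha+c_\beta$, and require

$$c_\beta>0,\ \ c+\delta<1\quad\text{if }L_{yy}>0;\qquad\quad c_\beta=0,\ \ c+\delta\le1\quad\text{if }L_{yy}=0.\tag{2.1}$$

We use the convention $0/0=0$ and write $g_k\triangleq\nabla_y\Phi(x_k,y_k)$.

> **Algorithm 2.1 (APD).** Given $z_0\in Z$ and $\tau_0,\sigma_0>0$, set $\gamma_0=\sigma_0/\tau_0$, $\sigma_{-1}=\sigma_0$ and $z_{-1}=z_0$. For $k\ge0$:
>
> 1. $\sigma_k=\gamma_k\tau_k$, $\quad\theta_k=\sigma_{k-1}/\sigma_k$, $\quad s_k=g_k+\theta_k(g_k-g_{k-1})$.
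> 2. $y_{k+1}=\operatorname{argmin}_y\ h(y)-\langle s_k,y\rangle+D_{\mathcal Y}(y,y_k)/\sigma_k$.
> 3. $x_{k+1}=\operatorname{argmin}_x\ f(x)+\langle\nabla_x\Phi(x_k,y_{k+1}),x\rangle+D_{\mathcal X}(x,x_k)/\tau_k$.
> 4. $\gamma_{k+1}=\gamma_k(1+\mu\tau_k)$, $\quad\tau_{k+1}=\tau_k\sqrt{\gamma_k/\gamma_{k+1}}$.

The results are stated in terms of

$$t_k\triangleq\frac{\sigma_k}{\sigma_0},\quad T_K\triangleq\sum_{k=0}^{K-1}t_k,\quad(\bar x_K,\bar y_K)\triangleq\frac1{T_K}\sum_{k=0}^{K-1}t_kz_{k+1},\quad\Delta(z)\triangleq\frac{D_{\mathcal X}(x,x_0)}{\tau_0}+\frac{D_{\mathcal Y}(y,y_0)}{\sigma_0}.$$

**Theorem 2.1 (Main Result I).** *The APD step-sizes obey*

$$\theta_{k+1}=(1+\mu\tau_k)^{-1/2},\qquad\tau_{k+1}=\theta_{k+1}\tau_k,\qquad\sigma_{k+1}=\sigma_k/\theta_{k+1}.\tag{2.2}$$

*In either regime, suppose that Assumption 1 and (2.1) hold, and that*

$$\Big(\frac{1-\delta}{\tau_0}-L_{xx}\Big)\frac1{\sigma_0}\ge\frac{L_{yx}^2}{c_\alpha},\qquad1-c-\delta\ge\frac{L_{yy}^2\sigma_0^2}{c_\beta}.\tag{2.3}$$

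*Then for all $K\ge1$ and $z\in\mathcal X\times\mathcal Y$,*

$$\mathcal L(\bar x_K,y)-\mathcal L(x,\bar y_K)\le\Delta(z)/T_K.\tag{2.4}$$

*If $z$ is a saddle point, then the left side of (2.4) is nonnegative, and*

$$\gamma_KD_{\mathcal X}(x,x_K)+(1-c)D_{\mathcal Y}(y,y_K)\le\sigma_0\Delta(z).\tag{2.5}$$

**(Part I.)** *The sequences $\tau_k,\sigma_k,\gamma_k$ are constant, $\theta_k=t_k=1$, and $T_K=K$. If a saddle point exists and $\delta>0$, then $z_k$ converges to a saddle point.*

**(Part II.)** *Both $\gamma_K$ and $T_K$ are $\Theta(K^2)$. If a saddle point exists, then $z_k$ converges to a saddle point $(x^*,y^*)$, and $D_{\mathcal X}(x^*,x_K)=o(1/K^2)$.*

*Proof.* See Section 3.2. ∎

To state the backtracking version, put $\tilde g_k\triangleq\nabla_y\Phi(x_k,y_{k+1})$ and

$$\Lambda_k(x)\triangleq\Phi(x,y_{k+1})-\Phi(x_k,y_{k+1})-\langle\nabla_x\Phi(x_k,y_{k+1}),x-x_k\rangle .$$

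By Assumption 1(i), $0\le\Lambda_k(x)\le\frac{L_{xx}}2\|x-x_k\|^2$ on $\operatorname{dom}f$. The test of [5], multiplied by $\sigma_k$, reads

$$\begin{aligned}&\sigma_k\Lambda_k(x_{k+1})+\frac{\sigma_k^2}2\Big(\frac{\|g_{k+1}-\tilde g_k\|_*^2}{c_\alpha}+\frac{\|\tilde g_k-g_k\|_*^2}{c_\beta}\Big)\\&\qquad\le(1-\delta)\gamma_kD_{\mathcal X}(x_{k+1},x_k)+(1-c-\delta)D_{\mathcal Y}(y_{k+1},y_k).\end{aligned}\tag{2.6}$$

> **Algorithm 2.2 (APDB).** Given $z_0\in Z$, $\bar\tau,\gamma_0>0$ and $\eta\in(0,1)$, start APD with $\tau_0=\bar\tau$ and $\sigma_0=\gamma_0\bar\tau$. Check (2.6) after Line 3. If it fails, make a *backtracking step*: replace $\tau_k$ by $\eta\tau_k$ and return to Line 1.

For APDB, the quantities $t_k$, $T_K$ and $\Delta$ use the accepted step-sizes. Let $\Psi$ be the largest $\lambda>0$ such that

$$L_{xx}\lambda+\frac{L_{yx}^2\gamma_0\lambda^2}{c_\alpha}\le1-\delta,\qquad\frac{(L_{yy}\gamma_0\lambda)^2}{c_\beta}\le1-c-\delta.\tag{2.7}$$

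This is the constant $\Psi$ of [5], where the thresholds of the two inequalities are called $\Psi_1$ and $\Psi_2$.

**Theorem 2.2 (Main Result II).** *In either regime, suppose that Assumption 1 and (2.1) hold. Over its whole run, APDB makes at most $\max\{0,\lceil\log_{1/\eta}(\bar\tau/\Psi)\rceil\}$ backtracking steps. All conclusions of Theorem 2.1 from (2.4) onward hold for APDB, with the first sentence of Part I replaced by: $\gamma_k=\gamma_0$ and $T_K=\Theta(K)$.*

**Remark 2.3.** In Part II, [5] asserts that $D_{\mathcal X}(x^*,x_K)=\mathcal O(1/K^2)$, that $\{y_k\}$ has a limit point, and that limit points are saddle points when $\delta>0$. The statement above implies all three. Convergence of the whole dual sequence was proved for a different accelerated method, of golden-ratio type, by Soe and Vetrivel [11, Theorem 4.7].

**Remark 2.4.** Main Result I of [5] asks only for $c+\delta\le1$, but (2.3) forces the strict inequality in (2.1) when $L_{yy}>0$. The condition $z_0\in Z$ is implicit in that result and explicit in Main Result II.

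Main Result II of [5] bounds each inner loop by $1+\log_{1/\eta}(\bar\tau/\Psi)$. Like the proof there, we count backtracking steps, and we take this bound to be zero when it is negative. Theorem 2.2 then gives it for all inner loops together. The accepted trial cannot be included in the count. For example, take $\mathcal L=\frac12x^2+xy$ with Euclidean distances, $c_\alpha=1$ and $z_0=(0,1)$. The first iteration then needs two trials when $\Psi<\bar\tau<\Psi/\eta$.

## 3. Methodology

For $z\in Z$, define the gap

$$G(z',z)\triangleq\mathcal L(x',y)-\mathcal L(x,y').$$

The function $G(\cdot,z)$ is closed and convex with domain $Z$, and $G(z',z)=-G(z,z')$ on $Z\times Z$. A point $z^*\in Z$ is a saddle point exactly when $G(\cdot,z^*)\ge0$.

Put $e_k\triangleq\sigma_{k-1}(g_k-g_{k-1})$. Lines 1 and 4 give

$$e_{k+1}-e_k=\sigma_k(g_{k+1}-s_k),\qquad\gamma_{k+1}-\gamma_k=\mu\sigma_k.\tag{3.1}$$

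The potential is

$$V_k(z)\triangleq\gamma_kD_{\mathcal X}(x,x_k)+D_{\mathcal Y}(y,y_k)-\langle e_k,y-y_k\rangle+\frac1{2c}\|e_k\|_*^2 .$$

Since $e_0=0$, we have $V_0=\sigma_0\Delta$. By Young's inequality,

$$V_k(z)\ge\gamma_kD_{\mathcal X}(x,x_k)+(1-c)D_{\mathcal Y}(y,y_k)\ge0.\tag{3.2}$$

### 3.1. Auxiliary Results

**Lemma 3.1.** *Let $d_k\triangleq\gamma_kD_{\mathcal X}(x_{k+1},x_k)+D_{\mathcal Y}(y_{k+1},y_k)$. If (2.6) holds, then*

$$\sigma_kG(z_{k+1},z)+\delta d_k\le V_k(z)-V_{k+1}(z)\qquad\text{for all }z\in Z.\tag{3.3}$$

*Proof.* Since $\Lambda_k\ge0$, it suffices to show that

$$H(z)\triangleq V_k(z)-V_{k+1}(z)-\sigma_kG(z_{k+1},z)-\sigma_k\Lambda_k(x)$$

is at least $\delta d_k$ on $Z$. Let $P(z)$ be the sum of the objectives in Lines 2 and 3. By (3.1), up to an additive constant,

$$H(z)=\sigma_kP(z)-\gamma_{k+1}D_{\mathcal X}(x,x_{k+1})-D_{\mathcal Y}(y,y_{k+1})+\sigma_k\big[\langle g_{k+1},y\rangle-\Phi(x_{k+1},y)\big].$$

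This function is convex. Indeed, the bracket is convex. Since $D(\cdot,u)-D(\cdot,v)$ is affine, the other terms add up to an affine function plus the convex function $\sigma_k[f(x)-\mu D_{\mathcal X}(x,x_{k+1})+h(y)]$.

The point $z_{k+1}$ minimizes $P$, and the other three terms have zero gradient there. So every directional derivative of $H$ at $z_{k+1}$ is nonnegative, and $z_{k+1}$ minimizes $H$ on $Z$. The minimum value is

$$H(z_{k+1})=V_k(z_{k+1})-\Big(\frac1{2c}\|e_{k+1}\|_*^2+\sigma_k\Lambda_k(x_{k+1})\Big).$$

By the triangle inequality and $(a+b)^2/c\le a^2/c_\alpha+b^2/c_\beta$, the term in parentheses is at most the left side of (2.6). Hence (2.6) and (3.2) give $H(z_{k+1})\ge\delta d_k$. ∎

**Lemma 3.2.** *Suppose (3.3) holds for all $k$. Let $z^*\in Z$, and suppose that along some infinite set of indices $k$,*

$$z_{k+1}\to z^*,\qquad V_{k+1}(z^*)\to0,\qquad V_k(z)-V_{k+1}(z)\le o(\sigma_k)\ \text{ for each }z\in Z.\tag{3.4}$$

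*Then $z^*$ is a saddle point, and $V_k(z^*)\to0$ along the whole sequence.*

*Proof.* Divide (3.3) by $\sigma_k$ and use lower semicontinuity. This gives $G(z^*,z)\le0$ for all $z\in Z$, so $z^*$ is a saddle point. Then $V_k(z^*)$ is nonincreasing by (3.3), and a subsequence of it tends to zero. ∎

**Lemma 3.3.** *APDB satisfies the backtracking bound of Theorem 2.2. In Part I, $\gamma_k=\gamma_0$ and $\sigma_k=\Theta(1)$. In Part II, $\gamma_k=\Theta(k^2)$ and $\sigma_k=\Theta(k)$.*

*Proof.* Consider $\lambda\triangleq\tau_k\sqrt{\gamma_k/\gamma_0}$. It starts at $\bar\tau$, is unchanged by Line 4, and is multiplied by $\eta$ at each backtracking step. We have $\gamma_k\ge\gamma_0$, with equality if $\mu=0$, and $\mu L_{yy}=0$ in both regimes. Hence every trial satisfies

$$\sigma_k=\lambda\sqrt{\gamma_0\gamma_k},\qquad\tau_k\le\lambda,\qquad\tau_k\sigma_k=\gamma_0\lambda^2,\qquad L_{yy}\sigma_k=L_{yy}\gamma_0\lambda .$$

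By Assumption 1, the left side of (2.6) is at most

$$\Big(L_{xx}\tau_k+\frac{L_{yx}^2\tau_k\sigma_k}{c_\alpha}\Big)\gamma_kD_{\mathcal X}(x_{k+1},x_k)+\frac{(L_{yy}\sigma_k)^2}{c_\beta}D_{\mathcal Y}(y_{k+1},y_k).$$

By (2.7), the test therefore passes whenever $\lambda\le\Psi$. This proves the backtracking bound and shows that $\min\{\bar\tau,\eta\Psi\}\le\lambda\le\bar\tau$ throughout. In particular, $\sigma_k=\Theta(\sqrt{\gamma_k})$. Finally, if $\mu>0$, then

$$\sqrt{\gamma_{k+1}}-\sqrt{\gamma_k}=\frac{\mu\sigma_k}{\sqrt{\gamma_k}+\sqrt{\gamma_{k+1}}}=\frac{\mu\lambda\sqrt{\gamma_0}}{1+\sqrt{1+\mu\tau_k}}$$

lies between two positive constants, so $\sqrt{\gamma_k}=\Theta(k)$. ∎

### 3.2. Proof of Theorems 2.1 and 2.2

In APD, Lines 1 and 4 give $\sigma_k/\sigma_{k+1}=\tau_{k+1}/\tau_k=\sqrt{\gamma_k/\gamma_{k+1}}$. This proves (2.2) and the first sentence of Part I. Condition (2.3) is (2.7) at $\lambda=\tau_0$, so it says that $\tau_0\le\Psi$. By Lemma 3.3, APD is then APDB with $\bar\tau=\tau_0$ and no backtracking steps. It remains to treat APDB.

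#### 3.2.1. Rate Analysis

Summing (3.3) gives, for all $z\in Z$,

$$\sum_{k=0}^{K-1}\big[\sigma_kG(z_{k+1},z)+\delta d_k\big]+V_K(z)\le\sigma_0\Delta(z).\tag{3.5}$$

Since $V_K\ge0$, Jensen's inequality yields (2.4). For $z\notin Z$, the left side of (2.4) is $-\infty$. If $z$ is a saddle point, then $G(\cdot,z)\ge0$. So the left side of (2.4) is nonnegative, and (3.5) with (3.2) yields (2.5). The orders of $\gamma_K$ and $T_K$ follow from Lemma 3.3.

#### 3.2.2. Non-ergodic Convergence Analysis

Let $z^\#$ be a saddle point. By (3.5),

$$\sum_{k\ge0}\big[\sigma_kG(z_{k+1},z^\#)+\delta d_k\big]<\infty .\tag{3.6}$$

As $\inf_k\sigma_k>0$, the iterates stay in a sublevel set of $G(\cdot,z^\#)$, which is a closed set contained in $Z$. Once they are known to be bounded, they therefore lie in a compact subset of $Z$, where the Bregman distances are continuous. We now verify (3.4) in each regime.

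**Part I.** Let $\delta>0$. Then $c<1$, so the iterates are bounded by (2.5). By (3.6), $z_{k+1}-z_k\to0$, and so $e_k\to0$ by Assumption 1(ii).

Choose indices along which $z_k$, and hence $z_{k+1}$, tends to some $z^*\in Z$. Along them, both $V_k(z)$ and $V_{k+1}(z)$ tend to $\gamma_0D_{\mathcal X}(x,x^*)+D_{\mathcal Y}(y,y^*)$ for each $z\in Z$. Thus (3.4) holds. By Lemma 3.2 and (3.2), $z^*$ is a saddle point and $z_k\to z^*$.

**Part II.** Put $r_k\triangleq k\,(\|x_k-x^\#\|+\|x_{k+1}-x^\#\|)$ for $k\ge1$. This sequence is bounded by (2.5). Since $L_{yy}=0$ and $c\le1$, Assumption 1(ii) and the definition of $V_k$ give

$$\|e_{k+1}\|_*\le\sigma_kL_{yx}\|x_{k+1}-x_k\|=\mathcal O(r_k),\qquad\big(\|y-y_k\|-\|e_k\|_*\big)^2\le2V_k(z).\tag{3.7}$$

As $V_k(z^\#)\le V_0(z^\#)$, both $\{e_k\}$ and $\{y_k\}$ are bounded.

The point $x^\#$ minimizes the $\mu$-strongly convex function $\mathcal L(\cdot,y^\#)$, so $G(z_{k+1},z^\#)\ge\frac\mu2\|x_{k+1}-x^\#\|^2$. Hence (3.6) gives $\sum_kr_k^2/k<\infty$. The harmonic series diverges, so we can choose indices along which $r_k\to0$ and $y_{k+1}$ tends to some $y^*$.

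Put $z^*=(x^\#,y^*)\in Z$. Along these indices, $z_{k+1}\to z^*$ and

$$V_{k+1}(z^*)=D_{\mathcal Y}(y^*,y_{k+1})+\mathcal O(r_k)\to0 .$$

For fixed $z\in Z$, every term of $V_k(z)$ except the first is bounded in $k$. Since $\gamma_{k+1}\ge\gamma_k$, along the same indices we get

$$V_k(z)-V_{k+1}(z)\le\frac{\gamma_k}2\big(\|x-x_k\|^2-\|x-x_{k+1}\|^2\big)+\mathcal O(1)=\mathcal O(kr_k+1)=o(\sigma_k).$$

Thus (3.4) holds, so $z^*$ is a saddle point and $V_k(z^*)\to0$. By (3.2), $D_{\mathcal X}(x^*,x_k)=o(1/k^2)$. Hence $r_k\to0$ along the whole sequence, and (3.7) gives first $e_k\to0$ and then $y_k\to y^*$. ∎

## 4. Concluding remarks

Both main results of [5] follow from (3.3), which holds at every comparison point because its linearized form holds at the new iterate. Lemma 3.1 uses neither the values of the Lipschitz constants nor the rule that proposes $\tau_{k+1}$. The bounds (2.4) and (2.5) therefore hold for any step-size search whose accepted steps satisfy (2.6), including the non-monotone search suggested in [5]. For such a search, only its termination and the growth of $T_K$ need a separate argument to obtain a rate.
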